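# Resonance Distillation: How Many Linear States a Nonlinear System Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

How large must a linear state-space model be to carry the state of a driven nonlinear system? Known guarantees depend on the memory length, the hidden dimension, or an observer condition number. We remove all three for contractions of Hilbert space with additive inputs. Every such system can be replaced by a diagonal linear dynamical system with $\widetilde O(\varepsilon^{-6})$ states and a memoryless Lipschitz readout. The replacement reproduces the whole normalized state to accuracy $\varepsilon$, at all times and for all inputs of bounded power, without observing the system's outputs. The exponent $6$ is optimal. A polynomial-time procedure finds the poles from runs of the system, making $\widetilde O(\varepsilon^{-6})$ mistakes in expectation. As a consequence, one convex learner predicts every Lipschitz output of every such system at a rate independent of dimension and memory.

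## 1 Introduction

Modern state-space models store the past in a linear recurrence and apply their nonlinearities pointwise in time. This design is useful only if a small linear state retains what a nonlinear recurrence would have retained.

Galanti, Shah, Fortgang and Hazan [1] study this question by learning a spectral predictor and converting it to a linear dynamical system (LDS). Their guarantee concerns one-step prediction from true past outputs, and it depends on the complexity $Q_\star$ of an observer for a very large discretized lift. They leave rollout error open. Their control experiments use a diagonal LDS with a nonlinear decoder, which their theorem does not cover.

The underlying question is this: *can the state of a driven nonlinear system be stored in a number of linear states that depends only on the accuracy?*

It can. The reason is that a nonexpansive map has few resonances. Two trajectories separate only when the difference of their inputs does work on them, and that work is a correlation between the input difference and the state difference. Nonexpansiveness forces the relevant part of all state differences, for all inputs at once, onto one small set of frequencies. Linear oscillators at these frequencies therefore record everything that the system will respond to.

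### 1.1 Our Contributions

- **A representation theorem free of dimension and memory.** With $p$ input channels, $\widetilde O(p^3\varepsilon^{-6})$ linear states determine the nonlinear state to accuracy $\varepsilon$ (Theorem 3.1). No observability, smoothness or spectral condition is assumed. The bound is uniform in time and in the input, so errors do not compound.

- **A matching lower bound.** Some systems with two inputs need $\widetilde\Omega(\varepsilon^{-6})$ states, whatever the linear recurrence and the readout (Theorem 4.1).

- **Distillation and convex learning.** Algorithm 1 finds the poles in polynomial time. When only inputs and outputs are visible, online kernel regression has a loss bound independent of dimension and memory (Corollary 3.2).

- **The role of structure.** For convex gradient dynamics, a fixed bank of $\widetilde O(p\varepsilon^{-2})$ poles works for all systems (Proposition 3.3). If the input gain may depend on the state, exponentially many states can be necessary (Proposition 4.2).

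### 1.2 Related Work

**Spectral filtering.** Spectral filters compress symmetric linear systems [2] and can be realized recurrently [3]. Ran-Milo, Assos and Hazan [4] treat general linear systems, with memory governed by the number of difficult modes. Dogariu, Brahmbhatt and Hazan [5] predict autonomous nonexpansive systems, with bounds that depend on $Q_\star$. The result here is not formally comparable to [1, 5]. It assumes additive inputs and uses a nonlinear readout, while it needs neither $Q_\star$ nor past outputs.

**Linear memory with nonlinear readout.** Boyd and Chua [6] proved that such models approximate every fading-memory operator. For a contraction with memory length $\tau$, truncating the history gives $O(p\tau\log(1/\varepsilon))$ states [7, 8]. The construction of [9] stores the input losslessly, so for general inputs its size grows with the sequence length. Nonlinear Luenberger observers [10] filter the outputs through a linear bank whose size grows with the hidden dimension. We know of no earlier bound for nonlinear contractions that is independent of both memory and dimension.

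**Techniques.** Inequality (A.1) is the standard incremental energy estimate. The near-stationarity of inner products along a nonexpansive orbit comes from nonlinear ergodic theory [11, 12]; we use a quantitative version across different driven orbits. The spectral estimate uses a duality argument in the style of the large sieve. The analysis of Algorithm 1 resembles adaptive sampling for clustering [13]. The lower bound uses the parabolas of Erdős and Turán [14].

## 2 Background

Throughout, $C$ and $c$ denote positive absolute constants, and $e(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$. The notation $\widetilde O,\widetilde\Omega$ hides powers of $\log(2p/\varepsilon)$ only.

### 2.1 Driven nonexpansive systems

Let $\mathcal H$ be a real Hilbert space, $\tau\ge2$ an integer and $\gamma=1/\tau$. We consider
$$x_t=F(x_{t-1})+\gamma Bu_t,\qquad u_t\in\mathbb R^p,\quad \|B\|\le1,\tag{2.1}$$
where $F:\mathcal H\to\mathcal H$ is $\rho$-Lipschitz, $F(0)=0$, and the system starts at $0$. Two regimes are treated together.

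- **Contractive:** $\rho=1-\gamma$, and the system runs for any length of time. Here $F(0)=0$ is only a choice of origin.
- **Marginal:** $\rho=1$, and the system runs for at most $\tau$ steps.

For example, the pre-activations of a recurrent network with a $1$-Lipschitz activation and recurrent weights of norm at most $1-\gamma$ satisfy (2.1).

We place the current time at $0$. A *history* $u=(u_t)_{t\le0}$ is zero before the system starts. It is *admissible* if every $\tau$ consecutive inputs have mean square norm at most $1$, and, in the marginal regime, it is supported on the last $\tau$ steps. The power condition holds whenever $\|u_t\|\le1$ for all $t$. Summing over blocks of length $\tau$ gives
$$\gamma\sum_{j\ge0}\rho^j\|u_{-j}\|\le2,\qquad \gamma\sum_{j\ge0}\rho^j\|u_{-j}\|^2\le2,\qquad \|x_t\|\le2.\tag{2.2}$$

The factor $\gamma$ in (2.1) fixes the units: the scalar system $x_t=\rho x_{t-1}+\gamma u_t$ has range of order $1$. Thus $\varepsilon$ measures error relative to the largest response in the class.

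### 2.2 Oscillator banks

Fix $0<\varepsilon\le1/2$. Put $L=\lceil2\log(1/\varepsilon)\rceil$, $N=L\tau$ and $\Omega=\mathbb Z_N\times\{1,\dots,p\}$. For $(a,i)\in\Omega$, define a complex state, initially zero, by
$$z_t(a,i)=\rho\,e(a/N)\,z_{t-1}(a,i)+(\tau N)^{-1/2}u_t^{i}.\tag{2.3}$$
Each set $\mathcal A\subseteq\Omega$ gives a diagonal LDS. We write $z^{\mathcal A}(u)$ for its current state and $x(u)$ for the current state of (2.1).

Let $U_j=\sum_{n\ge0}\rho^{j+nN}u_{-j-nN}$ for $0\le j<N$. Parseval's identity gives $\|z^\Omega(u)\|^2=\gamma\sum_j\|U_j\|^2$. The $n$-th summand of $U$ contributes norm at most $1.1\,\varepsilon^{2n}$. Hence
$$\|z^\Omega(u)\|\le2,\qquad \|z^\Omega(u)-z^\Omega(\bar u)\|\le2\varepsilon^2,\tag{2.4}$$
where $\bar u$ keeps only the last $N$ inputs of $u$.

The readout must be nonlinear. For $F(x)=\rho|x|$, the constant input $+1$ drives the state toward $1$, while the constant input $-1$ keeps it within $\gamma$ of $0$.

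### 2.3 Standard tools

- **Kirszbraun [15].** A Lipschitz map from a subset of a Hilbert space to a Hilbert space extends to the whole space with the same constant.
- **Minimax [16].** For a continuous bi-affine function on a product of two convex sets, one of them compact, infimum and supremum commute.
- **Eckart–Young [17].** If $\operatorname{rank}Y\le h$, then $\|X-Y\|_F^2\ge\|X\|_F^2-h\|X\|_{\rm op}^2$.
- **Sign patterns [18, 19].** A list of $P$ real polynomials of degree at most $D$ in $n\le P$ variables takes at most $(8\mathrm eDP/n)^n$ sign patterns in $\{-,0,+\}^P$.

## 3 Resonance Distillation

Let $u,u'$ be admissible histories with state difference $d_t=x_t-x'_t$. Let $J$ be the first index in $\{0,\dots,N-1\}$ that maximizes $\rho^j\|d_{-j}\|$. The *discrepancy* of the pair is the sequence on $\mathbb Z_N$ given by
$$v_j=\rho^jd_{-j}\,\mathbf 1[j\ge J],\qquad 0\le j<N.$$

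Write $\hat v(a)=N^{-1}\sum_jv_je(-aj/N)$, and let $b_1,\dots,b_p$ be the columns of $B$. The size, spectrum and unresolved energy of $v$ are
$$M(v)=\max_j\|v_j\|^2,\qquad S_v(a,i)=|\langle\hat v(a),b_i\rangle|^2,\qquad \operatorname{Tail}_{\mathcal A}(v)=\sum_{(a,i)\notin\mathcal A}S_v(a,i).$$

Algorithm 1 treats the nonlinear system as a teacher that can be run and whose states and input matrix can be read.

> **Algorithm 1: Resonance Distillation**
>
> Start with $\mathcal A=\emptyset$. For each admissible history $u$ presented:
>
> 1. **Encode.** Compute $z=z^{\mathcal A}(u)$.
> 2. **Decode.** Using only $z$, find an admissible $u'$ supported on the last $N$ steps with $\|z^{\mathcal A}(u')-z\|\le3\varepsilon^2$. Output $x(u')$.
> 3. **Test.** Declare a mistake if $\|x(u)-x(u')\|>50\varepsilon$.
> 4. **Add a pole.** After a mistake, form the discrepancy $v$ of $(u,u')$. Draw $(a,i)\notin\mathcal A$ with probability proportional to $S_v(a,i)$, and add it to $\mathcal A$.

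Step 2 is a convex quadratically constrained problem in $Np$ variables, and by (2.4) it is feasible with slack $\varepsilon^2$. Apart from running the teacher and measuring its states, a round therefore takes time polynomial in $p$, $\tau$ and $1/\varepsilon$.

**Theorem 3.1 (Resonance distillation).** *Consider any system (2.1), in either regime, and let*
$$h=Cp^3\varepsilon^{-6}\log^4(2p/\varepsilon).$$

1. *There are a set $\mathcal A_\star\subseteq\Omega$ with $|\mathcal A_\star|\le h$ and a $23\sqrt L$-Lipschitz map $\Psi:\mathbb C^{\mathcal A_\star}\to\mathcal H$ such that*
$$\|x(u)-\Psi(z^{\mathcal A_\star}(u))\|\le50\varepsilon\qquad\text{for every admissible }u.$$
2. *On any sequence of admissible histories, even one chosen adaptively, Algorithm 1 makes at most $2h$ mistakes in expectation. Its number of poles equals its number of mistakes.*

Composing $\Psi$ with a $1$-Lipschitz observation $g$ gives the same accuracy for $y_t=g(x_t)$. The inputs may be generated by feedback, since the bound holds for all of them. If $n$ training histories are independent draws from any distribution, the bank held at a uniformly random round errs on a fresh draw with probability at most $2h/n$.

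The exponent comes from a balance. A discrepancy of norm $\varepsilon$ has energy about $\varepsilon/\sqrt h$ outside the best $h$ frequencies. An input of unit power can do work $(\varepsilon/\sqrt h)^{1/2}$ on that part, while sustaining the discrepancy takes work $\varepsilon^2$. The two agree at $h=\varepsilon^{-6}$. The proof is in Appendix A.

The poles need not be known in order to learn.

**Corollary 3.2 (Convex learning from inputs and outputs).** *Let $y_t=g(x_t)$, where $g:\mathcal H\to\mathbb R$ is $1$-Lipschitz and $g(0)=0$. Run online gradient descent on the squared loss, using the kernel $\exp(\operatorname{Re}\langle z,z'\rangle)$ on the full bank $z^\Omega$. For every admissible run of length $T$,*
$$\frac1T\sum_{t=1}^T(y_t-\hat y_t)^2\le C\varepsilon^2+\frac{K(p,\varepsilon)}T,$$
*where $K(p,\varepsilon)$ is independent of $\tau$, $\mathcal H$, $F$, $B$ and $g$.*

In general the poles depend on the system, as planar rotations show. For the nonlinear counterpart of the symmetric systems in [2], they do not.

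**Proposition 3.3 (Gradient systems).** *Suppose $F(x)=x-\nabla\Phi(x)$, where $\Phi$ is $\gamma$-strongly convex and has a $1$-Lipschitz gradient. Then part 1 of Theorem 3.1 holds with*
$$\mathcal A_\star=\{(a,i):|a|\le CL^{3/2}\varepsilon^{-2}\}.$$

Here $|a|$ is the distance from $a$ to $0$ in $\mathbb Z_N$. Both statements are proved in Appendix B.

## 4 Lower Bounds: State Dimension and Input Structure

Say that a system *defeats $h$ states at accuracy $\varepsilon$* if there is a unit vector $w$ with the following property. For every LDS $z_t=Az_{t-1}+Gu_t$ with at most $h$ real states and every function $\psi$, some admissible history has
$$|\langle w,x_0\rangle-\psi(z_0)|>\varepsilon.$$
The matrix $A$ need not be stable or diagonal, and $\psi$ need not be continuous.

**Theorem 4.1 (The exponent 6 is optimal).** *For every sufficiently small $\varepsilon$, there are a $\tau$ and a finite-dimensional contractive system (2.1) with $p=2$ that defeats $c\,\varepsilon^{-6}/\log^{13}(1/\varepsilon)$ states at accuracy $\varepsilon$.*

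The assumption of additive inputs cannot be dropped.

**Proposition 4.2 (State-dependent gains).** *For every sufficiently small $\varepsilon$, there are a $\tau$ and a system $x_t=f(x_{t-1},u_t)$, with inputs in the unit ball of $\mathbb R^2$, that defeats $\exp(c\,\varepsilon^{-2/5})$ states at accuracy $\varepsilon$. The map $f$ is $(1-\gamma)$-Lipschitz in $x$ and $\gamma$-Lipschitz in $u$.*

The proofs are in Appendix C.

## 5 Conclusion

For a fixed number $p\ge2$ of additive inputs, the worst-case number of linear states needed to store the state of a nonlinear contraction is $\varepsilon^{-6}$, up to logarithmic factors. Hidden dimension and memory length play no role, and the poles can be found efficiently.

The result has limits. It improves on storing the input history only when $\tau$ is large compared with $\varepsilon^{-6}$. It bounds memory, and the readout may still be expensive: the decoder of Algorithm 1 runs the teacher. The constant in Corollary 3.2 comes from a compactness argument and is not claimed to be polynomial.

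Two quantitative questions remain open. One is the optimal dependence on $p$. The other is whether the exponent improves for inputs bounded in amplitude, since Theorem 4.1 uses inputs bounded only in power.

## A Proof of Theorem 3.1

Step 1 reduces the theorem to a bound on unresolved energy. Steps 2–4 prove that bound for one set of poles and all discrepancies. Step 5 builds the readout and counts mistakes. We complexify $\mathcal H$, with the inner product linear in its first argument.

### Step 1: Unresolved energy controls the state error

Take two admissible histories, and let $d_t=x_t-x'_t$ and $\delta_t=u_t-u'_t$. Expanding $\|d_t-\gamma B\delta_t\|^2\le\rho^2\|d_{t-1}\|^2$ gives
$$\|d_t\|^2\le\rho^2\|d_{t-1}\|^2+2\gamma\langle B^*d_t,\delta_t\rangle.\tag{A.1}$$

**Lemma A.1.** *Let $v$ be the discrepancy of $(u,u')$ and $M=M(v)$. If $L\operatorname{Tail}_{\mathcal A}(v)\le2(M\varepsilon^2+\varepsilon^4)$, then*
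$$\|x(u)-x(u')\|\le2\sqrt L\,\|z^{\mathcal A}(u)-z^{\mathcal A}(u')\|+21\varepsilon.$$

*Proof.* Unrolling (A.1) backward from time $-J$ gives
$$M\le2\gamma\sum_{j\ge J}\langle B^*\rho^jd_{-j},\rho^j\delta_{-j}\rangle.$$
Let $E_j=\sum_{n\ge0}\rho^{j+nN}\delta_{-j-nN}$. We have $\|d_t\|\le4$ and $\gamma\sum_{j\ge N}\rho^j\|\delta_{-j}\|\le4\varepsilon^2$. Drop the terms with $j\ge N$, and replace $\rho^j\delta_{-j}$ by $E_j$ in the others. Each change costs at most $32\varepsilon^2$, so
$$M\le2\gamma\sum_{j=0}^{N-1}\langle B^*v_j,E_j\rangle+64\varepsilon^2.$$

Put $\zeta=z^\Omega(u)-z^\Omega(u')$. By (2.3) and Fourier inversion,
$$\gamma\sum_j\langle B^*v_j,E_j\rangle=\sqrt L\sum_{(a,i)\in\Omega}\langle\hat v(a),b_i\rangle\,\zeta(a,i).$$
Also $\sum_\Omega S_v\le M$ and $\|\zeta\|\le4$. Cauchy–Schwarz on $\mathcal A$ and on its complement yields
$$\begin{aligned}M&\le2\sqrt{LM}\,\|\zeta^{\mathcal A}\|+8\sqrt{L\operatorname{Tail}_{\mathcal A}(v)}+64\varepsilon^2\\&\le\big(2\sqrt L\,\|\zeta^{\mathcal A}\|+12\varepsilon\big)\sqrt M+76\varepsilon^2.\end{aligned}$$
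Hence $\sqrt M\le2\sqrt L\,\|\zeta^{\mathcal A}\|+21\varepsilon$. Finally, $\|d_0\|\le\sqrt M$ by the choice of $J$. $\square$

### Step 2: Cross-correlations have bounded variation

**Lemma A.2.** *For any two discrepancies $v,v'$ and any $k\in\mathbb Z_N$, the function $\varphi_k(j)=\langle v_j,v'_{j+k}\rangle$ satisfies*
$$\sum_{j\in\mathbb Z_N}|\varphi_k(j+1)-\varphi_k(j)|\le V:=832.$$

*Proof.* For two admissible trajectories, put $R_j=\rho^{2j}\|x_{-j}-x'_{-j}\|^2$. By (A.1) and (2.2), the positive parts of $R_j-R_{j+1}$ sum to at most $32$. The differences themselves sum to $R_0\ge0$, so $R$ has total variation at most $64$.

The zero input produces the zero trajectory. By polarization, $\rho^{2j}\langle x_{-j},x'_{-j}\rangle$ therefore has total variation at most $96$.

Removing the last $k$ inputs from an admissible history, and shifting time, leaves an admissible history. So for any two trajectory differences $d,d'$ and any $k\ge0$, the function
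$$j\mapsto\langle\rho^jd_{-j},\rho^{j+k}d'_{-j-k}\rangle$$
has total variation at most $384$. Its absolute value is at most $16$.

The function $\varphi_k$ is a sum of at most two such functions, each restricted to an interval. One has lag $k$. The other has lag $N-k$, with the roles of $d$ and $d'$ exchanged. Each contributes variation at most $384+32$. $\square$

We next convert this into near-orthogonality of distant Fourier coefficients. Write $M=M(v)$ and $M'=M(v')$. Since $|\varphi_k|\le\sqrt{MM'}$, every shift $l\ge1$ satisfies
$$\sum_\omega|\hat\varphi_k(\omega)|^2\,|1-e(\omega l/N)|^2=\frac1N\sum_j|\varphi_k(j+l)-\varphi_k(j)|^2\le2\sqrt{MM'}\,\frac{lV}N.$$

For $1\le W\le N/2$, take $l=\max(1,\lfloor N/(4W)\rfloor)$. Then $l/N\le1/(2W)$. Whenever $W\le|\omega|<2W$, we also have $|\omega|l/N\in[1/8,1/2]$, so $|1-e(\omega l/N)|^2\ge1/2$.

Direct expansion gives
$$\hat\varphi_k(\omega)=\sum_a\langle\hat v(a+\omega),\hat v'(a)\rangle\,e(-ak/N).$$
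Averaging over $k$ and applying Parseval's identity, we obtain
$$\sum_{W\le|a-a'|<2W}|\langle\hat v(a),\hat v'(a')\rangle|^2\le\frac{2V\sqrt{MM'}}W.\tag{A.2}$$

### Step 3: Every average spectrum is concentrated

Fix a channel $i$. Let $v$ be a random discrepancy with finitely many possible values. Put $\bar S(a)=\mathbb E\,S_v(a,i)$ and $\bar M=\mathbb E\,M(v)\le16$.

**Lemma A.3.** *For every $k\ge1$, the sum of all but the $k$ largest values of $\bar S$ is at most $\kappa_k\sqrt{\bar M}$, where $\kappa_k=C\log(2k)/\sqrt k$.*

*Proof.* Let $I$ be a set of $s$ frequencies at which $\bar S>0$. Define
$$c_v(a)=\frac{\langle\hat v(a),b_i\rangle}{\sqrt{\bar S(a)}},\qquad \xi=\mathbb E\sum_{a\in I}\overline{c_v(a)}\,\hat v(a).$$
Then $\langle\xi,b_i\rangle=\sum_{a\in I}\sqrt{\bar S(a)}$. With $v'$ an independent copy of $v$,
$$\Big(\sum_{a\in I}\sqrt{\bar S(a)}\Big)^2\le\|\xi\|^2\le\mathbb E\sum_{a,a'\in I}|c_v(a)|\,|c_{v'}(a')|\,|\langle\hat v(a),\hat v'(a')\rangle|.$$

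Independence gives $\mathbb E|c_v(a)|^2|c_{v'}(a')|^2=1$. We group the pairs $(a,a')$ by distance and apply Cauchy–Schwarz within each group, jointly over the pairs and the randomness.

- The pairs with $a=a'$ contribute at most $\sqrt s\,\bar M\le4\sqrt{s\bar M}$, because $\sum_a|\langle\hat v(a),\hat v'(a)\rangle|^2\le MM'$.
- For each power of two $W$, at most $\min(2Ws,s^2)$ pairs have $W\le|a-a'|<2W$. By (A.2) and $\mathbb E\sqrt{MM'}\le\bar M$, they contribute at most $\big(\min(2Ws,s^2)\cdot2V\bar M/W\big)^{1/2}$.

Each $W\le s$ contributes $O(\sqrt{s\bar M})$. The contributions of larger $W$ decrease geometrically. The total is at most $C\sqrt{s\bar M}\log(2s)$.

Take $I$ to be the $s$ frequencies with the largest values of $\bar S$. The $s$-th largest value is then at most $C\sqrt{\bar M}\,s^{-3/2}\log(2s)$. Summing over $s>k$ proves the lemma. $\square$

### Step 4: One set of poles serves all inputs

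Let $\Lambda=\{\lambda\in[0,1]^{\mathbb Z_N}:\sum_a\lambda_a\le k\}$, and consider the payoff
$$\sum_a(1-\lambda_a)S_v(a,i)-\frac{\kappa_k}2\Big(\frac{M(v)}\varepsilon+\varepsilon\Big).$$
We have $\sqrt{\bar M}\le(\bar M/\varepsilon+\varepsilon)/2$. By Lemma A.3, every finitely supported distribution of $v$ therefore admits a $\lambda\in\Lambda$ with nonpositive expected payoff. The set $\Lambda$ is compact, so the minimax theorem gives a single $\lambda$ with nonpositive payoff against every $v$.

Let $I_i=\{a:\lambda_a\ge1/2\}$. Then $|I_i|\le2k$, and every discrepancy satisfies
$$\sum_{a\notin I_i}S_v(a,i)\le\kappa_k\big(M(v)/\varepsilon+\varepsilon\big).$$

Choose $k=\lceil CL^2p^2\varepsilon^{-6}\log^2(2p/\varepsilon)\rceil$, so that $Lp\kappa_k\le\varepsilon^3$. The set $\mathcal A_\star=\bigcup_iI_i\times\{i\}$ has size at most $2pk\le h$, and
$$L\operatorname{Tail}_{\mathcal A_\star}(v)\le M(v)\varepsilon^2+\varepsilon^4\qquad\text{for every discrepancy }v.\tag{A.3}$$

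### Step 5: The readout and the mistake bound

By (A.3), Lemma A.1 applies with $\mathcal A_\star$ to every pair of admissible histories. Choose a maximal family of histories whose bank states are pairwise at least $\varepsilon/\sqrt L$ apart. On this family the map $z^{\mathcal A_\star}(u)\mapsto x(u)$ is $23\sqrt L$-Lipschitz. Let $\Psi$ be a Kirszbraun extension.

Every admissible $u$ has a bank state within $\varepsilon/\sqrt L$ of that of some member $u'$ of the family. Both $x(u)$ and $\Psi(z^{\mathcal A_\star}(u))$ then lie within $23\varepsilon$ of $x(u')$. This proves part 1.

For part 2, consider a mistake with discrepancy $v$. Suppose that $\operatorname{Tail}_{\mathcal A}(v)\le2\operatorname{Tail}_{\mathcal A_\star}(v)$. Then (A.3), Lemma A.1 and $L\le\varepsilon^{-2}$ give
$$\|x(u)-x(u')\|\le6\sqrt L\,\varepsilon^2+21\varepsilon\le27\varepsilon,$$
which contradicts the mistake. Hence more than half of the mass of $S_v$ outside $\mathcal A$ lies in $\mathcal A_\star$.

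Each mistake thus adds a new element of $\mathcal A_\star$ with conditional probability greater than $1/2$. At most $|\mathcal A_\star|$ such additions can occur, so the expected number of mistakes is at most $2h$. $\square$

## B Proofs of Corollary 3.2 and Proposition 3.3

### B.1 Convex learning

Regard $g\circ\Psi$ as a function of at most $2h$ real coordinates of $z^\Omega$, on the ball of radius $2$. It is $23\sqrt L$-Lipschitz and has absolute value at most $50\varepsilon$ at the origin. By the Arzelà–Ascoli and Weierstrass theorems, there is a finite list of polynomials, depending only on $p$ and $\varepsilon$, that approximates every such function within $\varepsilon$. So some polynomial $Q$ in the list has residuals $r_t=Q(z_t^\Omega)-y_t$ with $|r_t|\le51\varepsilon$.

In the Hilbert space of the kernel, $\|\sum_\alpha c_\alpha z^\alpha\|^2=\sum_\alpha\alpha!\,c_\alpha^2$. This does not depend on the number of unused coordinates, so $\|Q\|$ is bounded in terms of $p$ and $\varepsilon$.

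By (2.4), the feature vectors $\phi_t$ satisfy $\|\phi_t\|^2\le\mathrm e^4$. Start at $\theta_1=0$ and predict $\hat y_t=\langle\theta_t,\phi_t\rangle$. With $s_t=\hat y_t-y_t$, update $\theta_{t+1}=\theta_t-\eta s_t\phi_t$, where $\eta=1/(2\mathrm e^4)$. Then
$$\|\theta_{t+1}-Q\|^2-\|\theta_t-Q\|^2\le-2\eta s_t(s_t-r_t)+\tfrac\eta2s_t^2\le-\eta\big(\tfrac12s_t^2-r_t^2\big).$$
Summing gives $\sum_ts_t^2\le2\sum_tr_t^2+2\|Q\|^2/\eta$. $\square$

### B.2 Gradient systems

Normalize $\Phi(0)=\min\Phi=0$. Smoothness gives
$$\Phi(x_t)\le\Phi(x_{t-1})-\tfrac12\|\nabla\Phi(x_{t-1})\|^2+\tfrac12\gamma^2\|u_t\|^2.$$
Strong convexity gives $\|\nabla\Phi\|^2\ge2\gamma\Phi$, so (2.2) implies $\Phi(x_t)\le\gamma$. Summing the displayed inequality over the last $N$ steps and using (2.1), we get
$$\sum_{j<N}\|x_{-j}-x_{-j-1}\|^2\le C\gamma L.$$

The cyclic increments of a discrepancy $v$ are therefore the sum of two parts. The first is a sequence $D$ with $\sum_j\|D_j\|^2\le C\gamma L$. The second consists of at most two jumps, of total norm at most $2\sqrt{M(v)}$. It follows that
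$$\frac{4|a|}N\|\hat v(a)\|\le\|\hat D(a)\|+\frac{2\sqrt{M(v)}}N,\qquad\sum_a\|\hat D(a)\|^2\le\frac{CL^2}{N^2}.$$

Hence $\sum_{|a|>k}\|\hat v(a)\|^2\le C(L^2/k^2+M(v)/k)$. Taking $k=CL^{3/2}\varepsilon^{-2}$ gives (A.3), and Step 5 applies. $\square$

## C Proofs of the Lower Bounds

The system in Theorem 4.1 has three components. A *clock* is driven by the first input. A *register* correlates the second input with a sparse sign pattern. A *buffer* contracts exactly when the register would otherwise increase distances.

### Step 1: The clock

For $\ell\ge1$, put $P=2^{\ell+1}$, $\tau=4\ell P$ and $\theta_l=2^{-l-1}$ for $1\le l\le\ell$. Let $\Theta=\operatorname{diag}(e(\theta_l))$ act on $\mathbb C^\ell$, and consider
$$c_t=(1-2\gamma)\Theta c_{t-1}+\gamma\ell^{-1/2}u_t^1\mathbf 1,\qquad u_t^1=\frac1{2\ell}\sum_l\cos(2\pi\theta_lt).$$
Its $P$-periodic solution has coordinates
$$c_t^l=\frac\gamma{4\ell^{3/2}}\sum_{\theta\in\{\pm\theta_1,\dots,\pm\theta_\ell\}}\frac{e(\theta t)}{1-(1-2\gamma)e(\theta_l-\theta)}.$$

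The term with $\theta=\theta_l$ equals $e(\theta_lt)/(2\gamma)$. Every other denominator has modulus at least $2/P$, so the other terms total at most $\ell P=1/(4\gamma)$ in modulus.

Suppose $s\not\equiv t\pmod P$, and let $2^n$ be the largest power of two dividing $s-t$. For $l=\max(n,1)$ we have $|e(\theta_ls)-e(\theta_lt)|\ge\sqrt2$. Therefore
$$\|c_s-c_t\|\ge\frac1{20\ell^{3/2}}.\tag{C.1}$$

### Step 2: The buffer

Let $q$ be a large prime, and choose $\ell$ so that $16q^3\le P<32q^3$. Define
$$\mathcal S=\{P/4+4q^2a+2qi+(ai^2\bmod q):1\le a<q,\ 0\le i<q\}\subseteq[P/4,P/2).$$
Let $m=|\mathcal S|=q(q-1)$, let $\chi$ be the indicator of $\mathcal S$ on $\mathbb Z_P$, and put $H=2q^2$. Any $H+1$ consecutive times meet at most one of the blocks indexed by $a$.

We claim that, for $s\ne t$ in $\mathbb Z_P$,
$$\sum_{j=1}^H\chi(s-j)\chi(t-j)\le2.\tag{C.2}$$
All contributing pairs come from two fixed blocks $a,a'$ and have the same difference. This difference determines both $\mu=i-i'$ and the difference $\nu$ of the two residues. So $i'$ is a root of $a(X+\mu)^2-a'X^2-\nu$ over $\mathbb F_q$. This polynomial vanishes identically only if $a=a'$ and $\mu=\nu=0$, which would force $s=t$. This proves (C.2).

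Set $\omega_0=1$, set $\omega_j=2(1-(j-1)/H)$ for $1\le j\le H$, and set $\omega_j=0$ otherwise. Define $n_0=4$ and $n_{t+1}=n_t+2/P-2\chi(t)/m$. This sequence is $P$-periodic and lies in $[2,6]$.

The vector $(\sqrt{\omega_j/q}\,\chi(t-j))_j$ has squared norm at most $2$. Pad it, in a coordinate private to $t\in\mathbb Z_P$, to a vector $r_t$ with $\|r_t\|^2=n_t$. For $s\ne t$,
$$\begin{aligned}\langle r_{s+1},r_{t+1}\rangle-\langle r_s,r_t\rangle&=\frac1q\sum_j(\omega_{j+1}-\omega_j)\chi(s-j)\chi(t-j)\\&\ge\frac{\chi(s)\chi(t)+\chi(s+1)\chi(t+1)}q-\frac2{q^3},\end{aligned}$$
where the last step uses (C.2). Consequently
$$\|r_s-r_t\|^2-\|r_{s+1}-r_{t+1}\|^2\ge\Gamma(s,t)-\frac{132}P,\tag{C.3}$$
where
$$\Gamma(s,t)=\frac2q\big(\chi(s)\chi(t)+\chi(s+1)\chi(t+1)\big)+\frac2m\big(\chi(s)+\chi(t)\big).$$

### Step 3: The register and the contraction

Fix signs $\sigma_t$ for $t\in\mathcal S$, to be chosen in Step 4, and a unit vector $b$. For $t\in\mathcal S$, put $w_t=\sigma_tb$. For the other $t\in\mathbb Z_P$, let the $w_t$ be orthonormal vectors orthogonal to $b$.

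Let $\eta=c_0/\ell^2$ for a small absolute constant $c_0$, and let $\alpha_\star=\eta/\sqrt q$. Define
$$\mathcal D_t=\{\alpha w_t+\xi b:\ |\alpha|\le\alpha_\star,\ |\xi|\le(1-\chi(t))\alpha_\star/\sqrt m\}.$$

Take $s\ne t$, $v\in\mathcal D_s$ and $v'\in\mathcal D_t$, and write $\alpha=\langle v,w_s\rangle$ and $\alpha'=\langle v',w_t\rangle$. The quantity $\alpha^2+\alpha'^2-\|v-v'\|^2$ is at most $0$, $2\alpha_\star^2/\sqrt m$ or $2\alpha_\star^2$, according as none, one or both of $s,t$ lie in $\mathcal S$. Also
$$\|\alpha w_{s+1}-\alpha'w_{t+1}\|^2\le\alpha^2+\alpha'^2+2\alpha_\star^2\chi(s+1)\chi(t+1).$$
Since $q\sqrt m\ge m$, these bounds give
$$\|\alpha w_{s+1}-\alpha'w_{t+1}\|^2-\|v-v'\|^2\le\eta^2\Gamma(s,t).\tag{C.4}$$

For $t\in\mathbb Z_P$ and $v\in\mathcal D_t$, define
$$F(c_t,\eta r_t,v)=\big((1-2\gamma)\Theta c_t,\ \eta r_{t+1},\ \rho\langle v,w_t\rangle w_{t+1}\big).$$
This is well defined by (C.1), and it is $\rho$-Lipschitz on points with the same index $t$. For points $x,x'$ with different indices, combine (C.1), (C.3), (C.4) and $\|r_s-r_t\|^2\le24$ to get
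$$\rho^2\|x-x'\|^2-\|F(x)-F(x')\|^2\ge\frac\gamma{400\ell^3}-\eta^2\Big(\frac{132}P+48\gamma\Big).$$
Because $\gamma=1/(4\ell P)$, the right side is nonnegative when $c_0$ is small. Extend $F$ to the whole space by Kirszbraun's theorem.

Let $B(u^1,u^2)=(\ell^{-1/2}u^1\mathbf 1,0,u^2b)$, which has norm $1$. The system starts at the fixed point of $F$. Translating that point to the origin gives the form (2.1) and changes no state differences.

Under the clock input with $u^2=0$, the state converges to the periodic orbit $(c_t,\eta r_t,0)$. Starting on that orbit, add a signal $u^2$ supported on $0\le t<P$ with
$$\|u^2\|_2=\frac{\alpha_\star}{\gamma\sqrt m}.\tag{C.5}$$
For small $c_0$ we have $\|u^2\|_2^2\le\tau/2$. Since $|u_t^1|\le1/2$, the combined input meets the power constraint.

The register coefficient obeys $\alpha_t=\rho\alpha_{t-1}+\gamma\sigma_t\chi(t)u_t^2$. By Cauchy–Schwarz and (C.5), $|\alpha_t|\le\alpha_\star$ and $|\gamma u_t^2|\le\alpha_\star/\sqrt m$, so the register stays in $\mathcal D_t$. Let $w$ be the register direction $w_0$. The signal changes $\langle w,x_P\rangle$ by exactly
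$$\gamma\langle\beta,u^2\rangle,\qquad\text{where }\beta_t=\rho^{P-t}\sigma_t\chi(t).$$

### Step 4: Proof of Theorem 4.1

For $y\in\mathbb R^P$, let $\mathsf H(y)=(y_{i+j})_{0\le i,j<P/2}$. This is a submatrix of the matrix $(y_{i+j\bmod P})$, so its operator norm is at most $\max_a|\sum_ty_te(at/P)|$. By Hoeffding's inequality and a union bound, we can choose the signs so that
$$\|\mathsf H(\beta)\|_{\rm op}^2\le Cm\log P.$$
Since $\mathcal S\subseteq[P/4,P/2)$ and $\rho^{2P}\ge1/2$, we also have $\|\mathsf H(\beta)\|_F^2\ge Pm/8$.

Now take any LDS $(A,G)$ with $h\le cP/\log P$ states, and let $G_2$ be the second column of $G$. Define
$$\mathcal Z=\{(\lambda^\top A^{P-t}G_2)_{0\le t<P}:\lambda\in\mathbb R^h\}.$$
Every $y\in\mathcal Z$ has $\operatorname{rank}\mathsf H(y)\le h$, because $y_{i+j}=(\lambda^\top A^{P/2-i})(A^{P/2-j}G_2)$. By Eckart–Young,
$$\frac P2\|\beta-y\|_2^2\ge\|\mathsf H(\beta)-\mathsf H(y)\|_F^2\ge\frac{Pm}8-Chm\log P\ge\frac{Pm}{16}.$$

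So the component of $\beta$ orthogonal to $\mathcal Z$ has norm at least $\sqrt{m/8}$. Choose $u^2$ in that direction, with the norm (C.5). This signal leaves the LDS state $z_P$ unchanged, and it changes $\langle w,x_P\rangle$ by at least $\alpha_\star/\sqrt8$.

A long finite warm-up with the clock input brings the system arbitrarily close to the periodic orbit. On one of the two inputs, with or without the signal, every readout then errs by more than $\alpha_\star/6$.

Finally, $\alpha_\star\ge c/(\sqrt q\log^2q)$. By Bertrand's postulate, we can choose a prime $q\ge c\,\varepsilon^{-2}/\log^4(1/\varepsilon)$ with $\alpha_\star/6\ge\varepsilon$. For this choice, $P/\log P\ge c\,\varepsilon^{-6}/\log^{13}(1/\varepsilon)$. $\square$

### Step 5: Proof of Proposition 4.2

Use the clock of Step 1 with any large $\ell$, and take signs $\sigma\in\{\pm1\}^{\mathbb Z_P}$. Put $\mu=1/(40\ell^{3/2})$. By (C.1), there is a $1$-Lipschitz function $s:\mathbb C^\ell\to[-\mu,\mu]$ with $s(c_{t-1})=\mu\sigma_t$. Define
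$$f((c,\alpha),u)=\big((1-2\gamma)\Theta c+\gamma\ell^{-1/2}u^1\mathbf 1,\ (1-2\gamma)\alpha+\gamma s(c)u^2\big).$$
This map has the stated Lipschitz constants. On the periodic clock, a signal supported on $0\le t<P$ gives $\alpha_P=\gamma\mu\langle\beta,u^2\rangle$. Here $\beta_t=(1-2\gamma)^{P-t}\sigma_t$, so $|\beta_t|\ge1/2$.

By Cayley–Hamilton, every sequence in every space $\mathcal Z$ from Step 4 is determined by $h$ initial values and $h$ recurrence coefficients. Its entries are polynomials of degree at most $P$ in these parameters. Such sequences therefore have at most $(8\mathrm eP^2)^{2h}$ sign patterns.

If $\|\beta-y\|_1<P/8$, then the sign pattern of $y$ differs from $\sigma$ in fewer than $P/4$ places. For a fixed pattern and random $\sigma$, this has probability at most $\mathrm e^{-P/8}$. So when $h\le cP/\log P$, some choice of $\sigma$ puts $\beta$ at $\ell_1$-distance at least $P/8$ from every such $\mathcal Z$.

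By $\ell_1$–$\ell_\infty$ duality, each LDS with $h$ states then admits a signal $u^2\perp\mathcal Z$ with $\|u^2\|_\infty\le1/2$ and $\langle\beta,u^2\rangle\ge P/16$. This signal leaves $z_P$ unchanged and changes $\alpha_P$ by at least $c\,\ell^{-5/2}$. Use a long warm-up as in Step 4, and take $\ell=\lfloor c'\varepsilon^{-2/5}\rfloor$ for a small absolute constant $c'$. Since $P=2^{\ell+1}$, the proposition follows. $\square$
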